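\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\bad}{\mathsf{Bad}}
\allowdisplaybreaks

\title{Pass/Memory/Sample Tradeoffs for Learning a ReLU\\ under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many examples are needed to find the best-fitting ReLU under Gaussian marginals in $\R^d$ when the learner has $M$ bits of memory and may read its training set $P$ times. We use no hardness assumption, and the learner may perform arbitrary computation on each example. We show:
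\begin{itemize}
\item For every small constant $\epsilon$, reaching square loss $\opt+\epsilon$ requires either $PM\ge d^{2-O(\epsilon)}$ or $d^{\Omega(1/\epsilon)}$ examples. This covers nearly $d$ epochs of full-batch or cyclic stochastic gradient descent. The threshold is nearly optimal, since $\widetilde O(d^2)$ bits, one pass and $\widetilde O(d)$ examples suffice.
\item For every noisy single-index model with fixed generative exponent $k>4$, weak recovery requires either $PM\ge d^{2k/(k+4)-o(1)}$ or $d^{k/2-2}$ examples. The conjectured exponent $k/2$ therefore holds for these learners up to an additive $2$.
\end{itemize}
Goel, Karmalkar and Klivans \cite{GKK19} proved that gradient descent fails on this problem when its gradients come from a statistical-query oracle. For hidden-direction problems, earlier memory bounds needed either a single pass or a signal that vanishes with $d$.
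\end{abstract}

\section{Introduction}

Let $\D$ be a distribution on pairs $(x,y)$ with $x\sim N(0,I_d)$ and arbitrary labels $y\in[0,1]$. Write $\relu_v(x)=\max(0,v\cdot x)$, and let $\opt$ be the least square loss of a ReLU with $\|v\|\le1$. The agnostic learning problem asks for a ReLU with loss at most $\opt+\epsilon$. Goel, Karmalkar and Klivans \cite{GKK19} showed that this is as hard as learning sparse parities with noise. They also drew an unconditional conclusion: gradient descent cannot solve the problem in polynomial time.

That conclusion treats gradient descent as a statistical-query (SQ) algorithm, which receives population gradients with adversarial errors. A footnote in \cite{GKK19} points out that stochastic gradient descent (SGD) is excluded. So is gradient descent run at high precision on a fixed training set. The distinction matters, because on a large enough network both methods can simulate any efficient learner, including learners that break SQ lower bounds \cite{AS20,AKM21}. Later hardness results for ReLUs have much larger exponents, but they also use either the SQ model or a cryptographic assumption.

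Here we use a different feature of gradient methods. They keep a small state and update it while sweeping over the data. We prove that this feature alone forces them to fail, even over polynomially many sweeps.

\subsection{Our Results}

A $P$-pass algorithm reads the same $N$ examples $P$ times in the same order, and carries $M$ bits from one example to the next. Its update rule is arbitrary.

\begin{theorem}[Informal version of Theorem \ref{thm:relu}]\label{thm:informal-relu}
For every sufficiently small constant $\epsilon$, an algorithm that finds a ReLU with loss $\opt+\epsilon$ under Gaussian marginals satisfies
\[
PM\ge d^{2-O(\epsilon)}\qquad\text{or}\qquad N\ge d^{\Omega(1/\epsilon)}.
\]
When $\epsilon$ is an inverse polynomial in $d$, it satisfies $PM\ge\widetilde\Omega(d^2/\epsilon)$ or $N\ge d^{\Omega(\log d)}$.
\end{theorem}

With $\widetilde O(d^2/\epsilon^2)$ bits, a learner can store $\widetilde O(d/\epsilon^2)$ rounded examples and minimize the empirical loss by exhaustive search. So the exponent $2$ cannot be increased. Theorem \ref{thm:improper} gives similar bounds for learners that output arbitrary hypotheses, and for halfspaces.

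\begin{corollary}\label{cor:gd}
Fix $\delta>0$ and a sufficiently small constant $\epsilon>0$. Run full-batch gradient descent, or SGD cycling through the data in a fixed order, with $\mathrm{polylog}(d)$-bit numbers.
\begin{enumerate}
\item On a single ReLU, reaching $\opt+\epsilon$ takes $d^{1-\delta}$ epochs or $d^{\Omega(1/\epsilon)}$ examples.
\item On any network with $W$ trainable parameters, with labels in $\{\pm1\}$, it takes $d^{2-\delta}/W$ epochs or $d^{\Omega(1/\sqrt\epsilon)}$ examples.
\end{enumerate}
This holds for every per-example training loss, data-independent initialization, batch size and step-size schedule, and also with momentum or coordinatewise preconditioning.
\end{corollary}

These results follow from a theorem about single-index models, in which the label depends on $x$ only through $w\cdot x$ for a hidden unit vector $w$. The \emph{generative exponent} $k$ is the lowest degree at which the law of $w\cdot x$ given the label has a non-Gaussian moment. Efficient algorithms recover $w$ from about $d^{k/2}$ examples, and SQ and low-degree lower bounds suggest that this is optimal \cite{DPLB24}. We call the model \emph{noisy} if its likelihood ratio is bounded above and away from zero.

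\begin{theorem}[Informal version of Theorem \ref{thm:main}]\label{thm:informal-sim}
Fix a noisy single-index model with generative exponent $k>4$. If
\[
d\le PM\le \frac{d^{2k/(k+4)}}{\mathrm{polylog}(d)}\qquad\text{and}\qquad N\le\frac{d^{k/2}}{PM\cdot\mathrm{polylog}(d)},
\]
then the unit vector output by any algorithm has correlation $O(1/\sqrt d)$ with $w$ in expectation. This is the order achieved by a random guess.
\end{theorem}

\subsection{Our Techniques}

\paragraph{Two obstacles.} The usual reduction to communication complexity cannot give Theorem \ref{thm:informal-sim}, because the players can solve the problem by publishing $\widetilde O(d)$ examples. The extractor method \cite{GRT18} requires the signal to vanish on every large rectangle of secrets and examples, and that fails here. Take the secrets with $u\cdot w\approx\sqrt{\ell/d}$ and the examples with $u\cdot x\approx\sqrt{d/\ell}$. These sets have measures $e^{-\Theta(\ell)}$ and $e^{-\Theta(d/\ell)}$, and on their product $w\cdot x$ is shifted by a constant. The memory bound from the extractor method is the product of the two exponents, which is only $O(d)$.

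It is therefore not enough to bound how much the learner knows about $w$. We must show that its knowledge never points in any direction $u$.

\paragraph{A backward scan.} We show that the learner's knowledge is dominated by the likelihood of a few individual examples. A noisy example can be generated by tossing a hidden coin that decides whether it carries signal or is pure noise. Starting from the learner's current state, we scan the data backwards and build a \emph{record}. An example is \emph{heavy} if the record, together with the states just before that example, determines more than $m$ nats about it.

If a heavy example carries signal, we add it to the record. This may make earlier examples heavy, as happens when the learner stores a sum. But a heavy example that is pure noise need not be recorded, and it uses up $m$ nats from a budget of order $PM$. At least a constant fraction of heavy examples are of this second kind, so the record has $O(PM/m)$ entries. We take $m$ slightly below $d$ and $PM$ of order $m^2$.

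\paragraph{Closing the induction.} Any $O(m)$ examples are nearly orthogonal. Together with moment matching, this makes their likelihood subgaussian in every direction (Lemma \ref{lem:posterior}). Against a subgaussian secret, the remaining examples contribute almost nothing (Lemma \ref{lem:step}), so the record does dominate. Each of these statements supports the other. We break the circle by considering the first moment of the execution at which a scan fails. At that moment the data split into three stretches and one example, and no scan has failed on any of the stretches. The number of stretches does not grow with $P$, which is why we can allow polynomially many passes.

\subsection{Related Work}

After \cite{GKK19}, SQ lower bounds with exponent polynomial in $1/\epsilon$ were proved for ReLUs and halfspaces \cite{GGK20,DKZ20,DKPZ21}. Comparable bounds were then derived from lattice assumptions \cite{DKR23,Tie23}. Our hard instance is a moment-matching construction of the type introduced in \cite{DKS17} and used in \cite{DKZ20,DKPZ21}. On the algorithmic side, loss $O(\opt)+\epsilon$ is achievable in polynomial time \cite{DGK20}, and there is a proper learner for $\opt+\epsilon$ whose dependence on the dimension is $d^{O(1/\epsilon^{4/3})}$ \cite{DKK21}.

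The closest work on multi-pass algorithms is by Dudeja and Hsu \cite{DH22}. They lower bound the product $NPM$ for tensor PCA, non-Gaussian component analysis and related generalized linear models. For the latter two, their signal must be polynomially small in $d$. In that regime their bound is sharper than ours by up to a factor of about $d$, and has no restriction on $PM$. At constant signal some restriction on $PM$ is necessary, since the learner could store $\widetilde O(d)$ examples. The recent preprint \cite{MST27} allows a planted distribution at constant total variation distance from the Gaussian. It proves memory--sample tradeoffs that reach nearly quadratic memory, for single-pass algorithms. Barzilai and Shamir \cite{BS26} analyze standard SGD on fresh examples directly, under a conditioning assumption on the gradients. To our knowledge, Theorem \ref{thm:informal-sim} is the first lower bound for a fixed single-index model that has exponent growing with $k$ and allows polynomially many passes.

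Quadratic memory bounds for learning begin with Raz's theorem on parities \cite{Raz16}. It was extended to extractor matrices \cite{GRT18}, noisy labels \cite{GKLR21}, a constant number of passes \cite{GRT19,LTWY23}, and recently to many passes \cite{PBC27}. Sharan, Sidford and Valiant \cite{SSV19} gave a single-pass bound for Gaussian linear regression. We follow this literature in discarding executions at the first moment that something goes wrong, and in tracking the states of several passes at one position together. The idea of explaining bounded advice by a few fixed coordinates comes from presampling in cryptography \cite{Unr07,CDGS18} and from the junta theorem of \cite{GLM16}. The new ingredient is the backward scan, which uses the noise to keep that set small even though the learner goes on reading every example.

\section{Preliminaries}

Logarithms are natural, $a_+=\max(0,a)$, and $\sigma$ is the uniform distribution on the unit sphere of $\R^d$. For matrices, $\|\cdot\|$ is the operator norm. We write $\err(f)=\E[(f(x)-y)^2]$. All maps are measurable.

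\paragraph{Multi-pass algorithms.}
\begin{definition}
A $P$-pass algorithm with $M$ bits of memory, run on examples $z_1,\dots,z_N$, has states $v^i_t\in\{0,1\}^M$ given by
\[
v^1_0=v_{\mathrm{init}},\qquad v^i_t=\phi^i_t(v^i_{t-1},z_t),\qquad v^{i+1}_0=v^i_N,
\]
where the maps $\phi^i_t$ are arbitrary. Its output is a function of $v^P_N$.
\end{definition}
The maps may also depend on a random string that is not charged to memory. Our bounds hold for each value of that string, so we consider deterministic algorithms.

The \emph{stack} of height $i$ at position $t$ is $V^i_t=(v^1_t,\dots,v^i_t)$. It takes at most $2^{PM}$ values. Applying the update maps entry by entry defines a map $\Phi^i_t$ on all stacks, with $V^i_t=\Phi^i_t(V^i_{t-1},z_t)$.

\paragraph{Hermite analysis.} Let $H_j$ be the probabilists' Hermite polynomials. A function $f:\R\to\R$ has \emph{order $k$} if $\E_{t\sim N(0,1)}[f(t)H_j(t)]=0$ for $0\le j<k$. The operator $(U_\rho f)(t)=\E_{G\sim N(0,1)}f(\rho t+\sqrt{1-\rho^2}\,G)$ multiplies $H_j$ by $\rho^j$. So for $f$ of order $k$, square integrable $\tilde f$ and unit vectors $u,w$,
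\begin{equation}\label{eq:hermite}
\|U_\rho f\|_2\le|\rho|^k\|f\|_2,\qquad \big|\E[f(w\cdot x)\tilde f(u\cdot x)]\big|\le|u\cdot w|^k\,\|f\|_2\|\tilde f\|_2 .
\end{equation}

\paragraph{Noisy single-index models.}
\begin{definition}
Let $B\ge2$ and $0<\theta\le1-1/B$. A $(k,\theta,B)$-model consists of a label distribution $\nu$ and a function $g(t,y)\in[-1,B]$ such that $g(\cdot,y)$ has order $k$ for every $y$. The null distribution is $\D_0=N(0,I_d)\times\nu$. For a unit vector $w$ and $z=(x,y)$, put $g_w(z)=g(w\cdot x,y)$. The planted distribution $\D_w$ has density $1+\theta g_w$ with respect to $\D_0$.
\end{definition}
Every single-index model with generative exponent at least $k$ and likelihood ratio in $[1/A,A]$ has this form, with $B=2A$ and $\theta=1-1/B$. A constant label gives non-Gaussian component analysis.

\section{Hardness of Single-Index Models}\label{sec:main}

\begin{theorem}\label{thm:main}
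For every $B\ge2$ there are $C_*,C,c_*,c>0$ such that the following holds for all large $d$. Consider a $(k,\theta,B)$-model with $4\le k\le d^{1/10}$ and $\theta\ge d^{-k}$, and let $D=d/(C_*(k\log d)^3)$. Suppose that $S\ge\max(PM,d)$ satisfies
\begin{equation}\label{eq:budget}
\theta S\le c_*D^{2k/(k+4)},\qquad \theta^2SN\le D^{k/2}.
\end{equation}
Draw $w\sim\sigma$ and run a $P$-pass algorithm with $M$ bits on $N$ independent examples from $\D_w$.
\begin{enumerate}
\item If the output is a unit vector $u$, then $\Pr[\,|u\cdot w|\ge s/\sqrt d\,]\le Ce^{-cs^2}+Cd^{-k}$ for all $s\ge0$.
\item If a set of final states has probability $q$ when the examples come from $\D_0$, then it has probability at most $C\sqrt q+Cd^{-k}$ here.
\end{enumerate}
\end{theorem}

Throughout this section, constants and the meaning of ``large $d$'' depend only on $B$. We take $C_*$ large and $c_*$ small, and set
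\[
m=\lfloor D^{k/(k+4)}\rfloor,\qquad r=6k\log d,\qquad \eta=1/S,\qquad \kappa=15\sqrt{mr/d}.
\]
The hypotheses give $m\ge d^{1/3}$, so $m/r\to\infty$. They also give $\kappa\to0$ and
\begin{equation}\label{eq:params}
(m/D)^{k/4}\le\frac1m,\qquad \theta S\le4c_*m^2,\qquad PN^2\le d^{5k},\qquad N+1\le e^r,\qquad mr\le d\le S .
\end{equation}

Call a list $R$ of at most $3m$ examples \emph{regular} if the Gram matrix of the vectors $x/\sqrt d$, for $(x,y)\in R$, is within $\kappa$ of the identity in operator norm. With probability at least $1-e^{-r}$, every such sublist of the training set is regular (Fact \ref{fact:regular}). Define the unnormalized posterior
\[
\mu_R(dw)=L_w(R)\,\sigma(dw),\qquad L_w(R)=\prod_{z\in R}(1+g_w(z)).
\]
The first key property is that a regular list points in no direction, however it was chosen.

\begin{lemma}[Posterior Lemma]\label{lem:posterior}
There is $C_1\ge1$ such that, for every regular $R$ and every $\xi\in\R^d$,
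\[
\int e^{\xi\cdot w}\,\mu_R(dw)\le C_1\exp\big(C_1\|\xi\|^2/d\big).
\]
\end{lemma}
\begin{proof}
Let $R=((x_j,y_j))_j$, and write $\xi=s\sqrt d\,u$ with $\|u\|=1$. The function $e^{\xi\cdot w}L_w(R)$ depends on the projection of $w$ to a subspace of dimension at most $3m+1\le d/2$. By Fact \ref{fact:sphere}, we may replace $\sqrt d\,w$ by a standard Gaussian vector at the cost of a constant factor. The exponential then shifts the mean of that vector to $su$. It remains to bound
\[
e^{s^2/2}\;\E\prod_j\big(1+g(G_j+b_j,y_j)\big).
\]
Here $G$ is a centered Gaussian vector with $\|\mathrm{Cov}(G)-I\|\le\kappa$, and $b_j=s\,u\cdot x_j/\sqrt d$ satisfies $\|b\|^2\le2s^2$.

Write $G=\sqrt{1-2\kappa}\,G'+Z$, where $G'$ is standard and $Z$ is an independent centered Gaussian vector with covariance at most $3\kappa I$. Averaging over $G'$ turns the product into $\prod_j(1+\psi_j(Z_j+b_j))$. By Lemma \ref{lem:smooth},
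\[
|\psi_j(h)|\le2B\min(1,4\kappa+h^2)^{k/2}.
\]
Let $a=\sqrt{6\kappa\log d}$. For large $C_*$ we have $(28\kappa\log d)^2\le m/D$. Hence $|\psi_j(h)|\le2B/m$ when $|h|\le2a$, by \eqref{eq:params}. When $|h|>2a$ we have $|\psi_j(h)|\le4Bh^2\le16B(|h|-a)^2$. The product is therefore at most
\[
\exp\big(6B+32B\|b\|^2\big)\cdot\exp\Big(32B\sum_j(|Z_j|-a)_+^2\Big).
\]
The second factor is convex in $Z$. By Jensen's inequality, its expectation can only increase when we add independent Gaussian noise to raise the covariance to $3\kappa I$. The coordinates are then independent. Since $(a+v)^2\ge a^2+v^2$ for $v\ge0$, each contributes at most
\[
1+e^{-a^2/(6\kappa)}\,\E_{v\sim N(0,3\kappa)}e^{32Bv^2}\le1+2/d .
\]
There are at most $d/2$ coordinates, so their product is at most $e$.
\end{proof}

The second property controls the examples that we will not record. For a probability density $p$ with respect to $\D_0$, call $z$ \emph{heavy} if $p(z)>e^m$ and \emph{light} otherwise. Let $\pi=\E_{\D_0}[p\one_{\mathrm{heavy}}]$. For a large constant $C_2$, put $\tau=C_2/N$ and
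\[
\bad(p)=\Big\{w:\ \E_{\D_0}\Big[p^{1-\eta}\big((1+\theta g_w)\one_{\mathrm{light}}+(1-\theta)\one_{\mathrm{heavy}}\big)\Big]>(1+\tau)(1-\theta\pi)\Big\}.
\]

\begin{lemma}[One-Step Lemma]\label{lem:step}
For every density $p$ and every regular $R$, $\mu_R(\bad(p))\le e^{-r}$.
\end{lemma}
\begin{proof}
Suppose not, and let $\mu$ be the normalized restriction of $\mu_R$ to $\bad(p)$. By Lemma \ref{lem:posterior},
\begin{equation}\label{eq:subg}
\E_{w\sim\mu}e^{\xi\cdot w}\le C_1e^r\exp(C_1\|\xi\|^2/d)\qquad\text{for all }\xi .
\end{equation}
We use the following moment bound, proved in Appendix \ref{app:omitted}. Norms and unmarked expectations in this proof are under $\D_0$.

\begin{claim}\label{claim:moments}
If a probability measure $\mu$ on the sphere satisfies \eqref{eq:subg}, then $\|\E_{w\sim\mu}\,g_w\|_q\le(q/(4D))^{k/4}$ for all $q\ge2$.
\end{claim}

Let $F=\theta\,\E_{w\sim\mu}\,g_w$ and $X=F/\eta$. For $2\le q\le4m$, Claim \ref{claim:moments}, the bound $k\ge4$ and \eqref{eq:params} give
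\[
\|X\|_q\le\theta S\cdot\frac q{4m}\Big(\frac mD\Big)^{k/4}\le\frac{\theta Sq}{4m^2}\le\frac q{4e}.
\]
Markov's inequality with $q=4s$ gives $\Pr[|X|>s]\le e^{-4s}$ for $1\le s\le m$. Put $\bar X=\min(X,m)$. Then $\E\bar X\le\E X=0$ and $\E e^{2\bar X_+}=O(1)$. Using $e^x\le1+x+x^2e^{x_+}$, Cauchy--Schwarz and \eqref{eq:budget},
\begin{equation}\label{eq:mgf}
\eta\,(\E e^{\bar X}-1)\le O(\eta\|X\|_4^2)\le O(\theta^2SD^{-k/2})\le O(1/N).
\end{equation}

The weighted AM--GM inequality gives $p^{1-\eta}(1+F)\le p^{1-\eta}e^{\eta X}\le(1-\eta)p+\eta e^X$. At a light point with $X>m$ we instead use $p^{1-\eta}(1+F)\le(1+B)e^m$. Thus
\[
\E[p^{1-\eta}(1+F)\one_{\mathrm{light}}]\le(1-\eta)(1-\pi)+\eta\,\E e^{\bar X}+(1+B)e^{-3m}\le1-\pi+\eta\pi+O(1/N),
\]
where the last step uses \eqref{eq:mgf}. Since $\eta m\le1$ and $m\ge2B$, the heavy points satisfy
\[
(1-\theta)\,\E[p^{1-\eta}\one_{\mathrm{heavy}}]\le(1-\theta)\pi e^{-\eta m}\le(1-\theta)\pi(1-\eta m/2)\le(1-\theta)\pi-\eta\pi .
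\]
The two bounds sum to $1-\theta\pi+O(1/N)$. As $1-\theta\pi\ge1/B$, this is at most $(1+\tau)(1-\theta\pi)$ for large $C_2$. Averaging the inequality that defines $\bad(p)$ over $\mu$ gives the strict reverse inequality, a contradiction.
\end{proof}

\paragraph{Flags.} Attach to each example $z_t$ a flag $f_t\sim\mathrm{Bernoulli}(\theta)$ that the learner does not see. In the planted experiment, draw $z_t$ from $\D_0$ if $f_t=0$ and from $(1+g_w)\D_0$ if $f_t=1$. Then $z_t\sim\D_w$. In the null experiment, draw $z_t$ from $\D_0$ regardless of the flag.

\paragraph{Records.} Fix a height $i$ and an endpoint $b$, and drop $i$ from the notation. A \emph{record at position $t\le b$} consists of a final stack, a set $T\subseteq(t,b]$ of positions, and one example for each position in $T$. We write $|\omega|=|T|$, and $L_w(\omega)$ for the likelihood of the examples in $\omega$. Densities of records are taken with respect to the measure $d\omega$ that counts the final stack and $T$, and gives each example the law $\D_0$.

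We define functions $h_t(\omega\mid V)\in[0,1]$ by downward induction on $t$. Let $h_b(\omega\mid V)$ be $1$ if $V$ is the final stack of $\omega$, and $0$ otherwise. Given $h_t$, a record $\omega$ at position $t$ and a stack $V$ at position $t-1$, put
\[
\bar h=\E_{z\sim\D_0}\,h_t(\omega\mid\Phi_t(V,z)),\qquad p_{t,\omega,V}(z)=h_t(\omega\mid\Phi_t(V,z))/\bar h ,
\]
with $p_{t,\omega,V}\equiv1$ if $\bar h=0$. With ``heavy'' and $\pi$ referring to this density, set
\begin{equation}\label{eq:h}
h_{t-1}(\omega\mid V)=\bar h\,(1-\theta\pi),\qquad
h_{t-1}(\omega+(t,z)\mid V)=\theta\,\one_{\mathrm{heavy}}(z)\,h_t(\omega\mid\Phi_t(V,z)).
\end{equation}
None of these objects depends on $w$. They specify the following procedure, which is used only in the analysis.

\begin{algorithm}[H]
\caption{The backward scan $(i,b)$}
\hspace*{\algorithmicindent}\textbf{Input} Flagged examples $(z_t,f_t)$ and stacks $V_t=V^i_t$, for $t\le b$\\
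\hspace*{\algorithmicindent}\textbf{Output} Records $\omega_b,\dots,\omega_0$
\begin{algorithmic}[1]
\State Let $\omega_b$ consist of the stack $V_b$ and no examples
\For{$t=b$ down to $1$}
\If{$f_t=1$ and $z_t$ is heavy for $p_{t,\omega_t,V_{t-1}}$}
\State $\omega_{t-1}:=\omega_t+(t,z_t)$
\Else
\State $\omega_{t-1}:=\omega_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Call step $t$ \emph{bad} if $w\in\bad(p_{t,\omega_t,V_{t-1}})$. The record $\omega_t$ depends only on $V_t$ and the flagged examples in $(t,b]$. Given $w$, so does the badness of each step in $(t,b]$. We may therefore \emph{start from} any fixed stack $V$ at position $t$: draw fresh flagged examples in $(t,b]$, run the stack forward, and scan back to $t$. By induction using \eqref{eq:h}, the density of the resulting record in the null experiment is $h_t(\cdot\mid V)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
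We first show that a record accounts for the whole likelihood, and that records are short.

\begin{claim}[Domination]\label{claim:dom}
Fix $w$ and start from $V$ at position $t$ in the planted experiment. Let $h^w_t(\cdot\mid V)$ be the density of $\omega_t$ restricted to the event that no step in $(t,b]$ is bad. Then
\[
h^w_t(\omega\mid V)\le(1+\tau)^{b-t}\,L_w(\omega)\,h_t(\omega\mid V)^{1-\eta}.
\]
\end{claim}
\begin{proof}
Equality holds at $t=b$. Assume the bound at $t$, and fix a record $\omega$ at $t$ and a stack $V$ at $t-1$. Let $p=p_{t,\omega,V}$. If $w\in\bad(p)$, both densities below are zero. Otherwise,
\begin{align*}
h^w_{t-1}(\omega+(t,z)\mid V)&=\theta(1+g_w(z))\,\one_{\mathrm{heavy}}(z)\,h^w_t(\omega\mid\Phi_t(V,z)),\\
h^w_{t-1}(\omega\mid V)&=\E_{z\sim\D_0}\Big[h^w_t(\omega\mid\Phi_t(V,z))\big((1+\theta g_w(z))\one_{\mathrm{light}}(z)+(1-\theta)\one_{\mathrm{heavy}}(z)\big)\Big].
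\end{align*}
The first satisfies the bound by \eqref{eq:h} and $\theta\le\theta^{1-\eta}$. In the second, apply the induction hypothesis and substitute $h_t(\omega\mid\Phi_t(V,z))=\bar h\,p(z)$. Since $w\notin\bad(p)$, the result is at most
\[
(1+\tau)^{b-t+1}L_w(\omega)\,\bar h^{1-\eta}(1-\theta\pi)\le(1+\tau)^{b-t+1}L_w(\omega)\,h_{t-1}(\omega\mid V)^{1-\eta}.\qedhere
\]
\end{proof}

\begin{claim}[Short records]\label{claim:short}
Run the algorithm in the null experiment. For every scan $(i,b)$ and every $t\le b$, $\Pr[\,|\omega_t|=m\,]\le2e^{-m/(8B)}$.
\end{claim}
\begin{proof}
Let $n$ count the steps in $(t,b]$ that are heavy and have flag $0$, and let $n_0=m/(8B\theta)$.

Condition on all the examples, which fixes all the stacks. Whether a step is heavy then depends only on the flags at later positions. Also $\theta(1+\frac1{2B})+(1-\theta)(1-\frac\theta2)\le1$. Revealing the flags backwards therefore gives
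\[
\E\Big[\big(1+\tfrac1{2B}\big)^{|\omega_t|}\big(1-\tfrac\theta2\big)^{n}\Big]\le1 .
\]
Hence $\Pr[\,|\omega_t|=m,\ n\le n_0]\le e^{-m/(4B)+\theta n_0}=e^{-m/(8B)}$.

For the case $n>n_0$, start from a fixed stack $V$ at $t$. Let $h^*_t(\cdot\mid V)$ be the null density of $\omega_t$ weighted by $e^{mn/4}$. We show by downward induction that $h^*_t\le\sqrt{h_t}$. Equality holds at $b$. A recorded step multiplies both $h^*$ and $h$ by $\theta\one_{\mathrm{heavy}}$, which preserves the inequality. At an unrecorded step,
\begin{align*}
h^*_{t-1}(\omega\mid V)&\le\sqrt{\bar h}\;\E_{\D_0}\big[\sqrt p\,\big(\one_{\mathrm{light}}+(1-\theta)e^{m/4}\one_{\mathrm{heavy}}\big)\big]\\
&\le\sqrt{\bar h}\,\big(\sqrt{1-\pi}+(1-\theta)e^{-m/4}\pi\big)\le\sqrt{\bar h\,(1-\theta\pi)}.
\end{align*}
The last step uses $\sqrt{1-\theta\pi}-\sqrt{1-\pi}\ge(1-\theta)\pi/2$. In particular $h^*_t\le1$. A union bound over the starting stack, the final stack and the recorded positions gives
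\[
\Pr[\,|\omega_t|=m,\ n>n_0]\le2^{2S}(N+1)^me^{-mn_0/4}\le\exp\Big(3S-\frac{m^2}{32B\theta}\Big).
\]
By \eqref{eq:params}, this is at most $e^{-m/(8B)}$ when $c_*$ is small.
\end{proof}

Now run the algorithm in the planted experiment with $w\sim\sigma$. Perform every scan $(i,b)\in[P]\times[N]$, in lexicographic order and with the same flags. A scan \emph{fails at $t$} if step $t$ is bad or $|\omega_t|\ge m$. Let $\mathcal E_{i,b,t}$ be the event that:
\begin{itemize}
\item every list of at most $3m$ training examples is regular;
\item no scan before $(i,b)$ fails, and scan $(i,b)$ does not fail at any step in $(t,b]$;
\item scan $(i,b)$ fails at $t$.
\end{itemize}

\begin{claim}[First failure]\label{claim:first}
$\Pr[\mathcal E_{i,b,t}]=O(e^{-r})$.
\end{claim}
\begin{proof}
Consider $\Omega=(\alpha,V^i_t,\beta,\gamma)$, where
\begin{itemize}
\item $\alpha$ is the record of scan $(i,t-1)$ at position $0$;
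\item $\beta$ is the record of scan $(i,b)$ at position $t$;
\item $\gamma$ is the record of scan $(i-1,N)$ at position $b$.
\end{itemize}
If $t=1$, then $\alpha$ is just the stack $V^i_0$. If $i=1$, omit $\gamma$ and the condition and factor involving it below. The final stacks of the three records are $V^i_{t-1}$, $V^i_b$ and $V^{i-1}_N$. So $\Omega$ also determines $V^i_0=(v_{\mathrm{init}},V^{i-1}_N)$, and $V^{i-1}_b$, which consists of the first $i-1$ entries of $V^i_b$.

Fix a value of $\Omega$. The execution produces this value if and only if four conditions hold:
\begin{enumerate}
\item starting from the specified $V^i_0$, the examples in $(0,t-1]$ produce $\alpha$;
\item $\Phi^i_t(V^i_{t-1},z_t)=V^i_t$;
\item starting from the specified $V^i_t$, the examples in $(t,b]$ produce $\beta$;
\item starting from the specified $V^{i-1}_b$, the examples in $(b,N]$ produce $\gamma$.
\end{enumerate}
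Necessity is clear. For sufficiency, the first pass starts at the first entry of $V^i_0$, so it visits the first entry of each specified stack. If $i>1$, it ends at the first entry of $V^{i-1}_N$, which is the second entry of $V^i_0$. The same argument now applies to the second pass, and so on.

The four conditions involve disjoint sets of flagged examples. Hence the null density of $\Omega$ is
\[
\Lambda(\Omega)=h_0(\alpha\mid V^i_0)\cdot\Pr_{z\sim\D_0}[\Phi^i_t(V^i_{t-1},z)=V^i_t]\cdot h_t(\beta\mid V^i_t)\cdot h_b(\gamma\mid V^{i-1}_b),
\]
where each $h$ belongs to the corresponding scan.

On $\mathcal E_{i,b,t}$, none of the three stretches has a bad step in its own scan. For fixed $w$ this restriction factors over the stretches in the same way. Apply Claim \ref{claim:dom} to each stretch, and use $1+\theta g_w\le1+B$ at position $t$. The planted density of $\Omega$ on $\mathcal E_{i,b,t}$ is then at most
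\[
(1+B)\,e^{C_2}\,L_w(R)\,\Lambda(\Omega)^{1-\eta},
\]
where $R=R(\Omega)$ lists the examples of all three records.

On $\mathcal E_{i,b,t}$, the value $\Omega$ lies in the set $\mathcal A$ where each record has at most $m$ examples and $R$ is regular. Moreover, either $|\beta|=m$ or $w\in\bad(p_\Omega)$, where $p_\Omega=p_{t,\beta,V^i_{t-1}}$ is determined by $\Omega$. Integrate over $w$ first. Lemmas \ref{lem:posterior} and \ref{lem:step} give
\[
\Pr[\mathcal E_{i,b,t}]\le(1+B)e^{C_2}\int_{\mathcal A}\Lambda(\Omega)^{1-\eta}\big(e^{-r}+C_1\one\{|\beta|=m\}\big)\,d\Omega .
\]
By \eqref{eq:params}, the set $\mathcal A$ has $d\Omega$-measure at most $2^{4S}(N+1)^{3m}\le e^{6S}$. Since $\eta=1/S$, H\"older's inequality gives, for every $\mathcal A'\subseteq\mathcal A$,
\begin{equation}\label{eq:holder}
\int_{\mathcal A'}\Lambda^{1-\eta}\,d\Omega\le e^6\Big(\int_{\mathcal A'}\Lambda\,d\Omega\Big)^{1-\eta}\le e^6\Big(\int_{\mathcal A'}\Lambda\,d\Omega\Big)^{1/2}.
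\end{equation}
The last integral is a null probability. By Claim \ref{claim:short}, $\Pr[\mathcal E_{i,b,t}]=O(e^{-r}+e^{-m/(16B)})=O(e^{-r})$.
\end{proof}

There are at most $PN^2\le d^{5k}$ triples $(i,b,t)$, and $e^{-r}=d^{-6k}$. So, outside an event of probability $O(d^{-k})$, all short lists are regular and no scan fails. Call this good event $\mathcal G$.

Let $\omega$ be the record of scan $(P,N)$ at position $0$. It determines the output and $V^P_0$. As in Claim \ref{claim:first}, its null density is $\Lambda(\omega)=h_0(\omega\mid V^P_0)$. By Claim \ref{claim:dom}, the joint law of $(\omega,w)$ on $\mathcal G$ is dominated by
\[
e^{C_2}\,\Lambda(\omega)^{1-\eta}\,d\omega\;\mu_{R(\omega)}(dw),
\]
restricted to regular records with at most $m$ examples. Inequality \eqref{eq:holder} holds for these records too. Lemma \ref{lem:posterior} and a Chernoff bound give
\[
\mu_{R(\omega)}\big(|u(\omega)\cdot w|\ge s/\sqrt d\big)\le2C_1e^{-s^2/(4C_1)},
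\]
which proves part 1. For part 2, bound the total mass of $\mu_{R(\omega)}$ by $C_1$, and apply \eqref{eq:holder} to the records whose final state is in the given set.
\end{proof}

\section{Lower Bounds for Learning a ReLU}\label{sec:relu}

We need a bounded function of high order that correlates with a ReLU. Such functions are known to exist by duality \cite{DKPZ21}. Appendix \ref{app:omitted} gives an explicit one.

\begin{lemma}[Correlation Lemma]\label{lem:link}
For every sufficiently large even $k$ there are $\zeta,\tilde\zeta:\R\to[-1,1]$, of orders $k$ and $k-1$ respectively, such that for $t\sim N(0,1)$,
\[
\E[\zeta(t)\,t_+]\ge\frac1{100k},\qquad\E[\tilde\zeta(t)\,\sgn(t)]\ge\frac1{10\sqrt k}.
\]
\end{lemma}

\begin{theorem}\label{thm:relu}
There is an absolute constant $k_0$ such that the following holds for all large $d$. Let $k$ be even, with $k_0\le k\le\min(d^{1/10},1/(4000\epsilon))$ and $\epsilon\ge d^{-k}$. Suppose that
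\[
PM\le\frac{d^{2-8/k}}{\epsilon\,(k\log d)^7}\qquad\text{and}\qquad N\le d^{k/4}.
\]
Then for every $P$-pass algorithm with $M$ bits and $N$ examples, there is a distribution with marginal $N(0,I_d)$ and labels in $\{0,1\}$ on which the algorithm outputs $v$ with $\err(\relu_v)\le\opt+\epsilon$ with probability at most $1/d$.
\end{theorem}
\begin{proof}
Let $\nu$ be uniform on $\{0,1\}$, let $g(t,y)=(2y-1)\zeta(t)$, and let $\theta=2000k\epsilon\le1/2$. This is a $(k,\theta,2)$-model. Under $\D_w$, the marginal of $x$ is $N(0,I_d)$ and $\E[y\mid x]=(1+\theta\zeta(w\cdot x))/2$. For a unit vector $u$ and $s\ge0$,
\[
\err(\relu_{su})=\frac12+\frac{s^2}2-2s\,a(u),\qquad a(u)=\E[y\,(u\cdot x)_+]=\frac1{2\sqrt{2\pi}}+\frac\theta2\,\E[\zeta(w\cdot x)(u\cdot x)_+].
\]
The minimum over $s$ is $\frac12-2a(u)^2$. It is attained at $s=2a(u)\in[0,1]$, so $\opt\le\frac12-2a(w)^2$.

If $|u\cdot w|\le1/2$, then Lemma \ref{lem:link} and \eqref{eq:hermite} give
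\[
a(w)-a(u)\ge\frac\theta2\Big(\frac1{100k}-2^{-k}\Big)\ge\frac\theta{250k}.
\]
Every ReLU in direction $u$ then has excess loss at least $2a(w)(a(w)-a(u))\ge\theta/(1000k)=2\epsilon$. A successful output must therefore be nonzero and have correlation above $1/2$ with $w$.

Apply Theorem \ref{thm:main} with $S=c_*D^{2k/(k+4)}/\theta$. For large $d$ and $k_0$ we have $D\ge d^{2/3}$, $S\ge d$, and
\[
S\ge c_*D^2d^{-8/k}/\theta\ge PM,\qquad\theta^2SN\le d^{2+k/4}\le D^{k/2}.
\]
The success probability, averaged over $w\sim\sigma$, is at most $Ce^{-cd/4}+Cd^{-k}\le1/d$.
\end{proof}

Theorem \ref{thm:informal-relu} follows by taking $k=\Theta(1/\epsilon)$ for constant $\epsilon$, and $k=\Theta(\log d)$ for inverse polynomial $\epsilon$.

As in \cite{GKK19}, the constant $1/2$ beats every unbiased ReLU on this instance. To rule out arbitrary hypotheses, we center the labels.

\begin{theorem}\label{thm:improper}
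Consider either of the following problems, with marginal $N(0,I_d)$ and labels in $\{\pm1\}$.
\begin{enumerate}
\item Output any function whose square loss is within $\epsilon$ of that of the best ReLU. Set $K=\epsilon^{-1/2}$.
\item Output any classifier whose $0/1$ loss is within $\epsilon$ of that of the best homogeneous halfspace. Set $K=\epsilon^{-2}$.
\end{enumerate}
There are absolute constants $C,c>0$ such that, for large $d$ and $C\le K\le d^{1/10}$, every algorithm with $PM\le d^{2-C/K}/(K\log d)^7$ and $N\le d^{cK}$ succeeds with probability at most $1/d$ on some instance.
\end{theorem}
\begin{proof}
Let $\nu$ be uniform on $\{\pm1\}$, $\theta=1/2$ and $g(t,y)=y\chi(t)$. Write $\chi_w(x)=\chi(w\cdot x)$, so that $\E[y\mid x]=\chi_w(x)/2$.

In case 1, take $\chi=\zeta$ with $k$ the largest even integer at most $K/200$. Then $\opt\le1-2(200k)^{-2}\le1-2\epsilon$. Every nonzero $f$ of finite loss satisfies
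\[
\err(f)=1-\langle f,\chi_w\rangle+\|f\|_2^2\ge1-\tfrac14\big\langle f/\|f\|_2,\chi_w\big\rangle^2 .
\]
In case 2, take $\chi=\tilde\zeta$ with $k$ the largest even integer at most $K/6400$. A classifier $f$ has error $\frac12-\frac14\langle f,\chi_w\rangle$, so $\sgn(w\cdot x)$ has error at most $\frac12-2\epsilon$. In both cases, success implies that $w$ belongs to
\[
A_f=\big\{u:\ \|u\|=1,\ |\langle f/\|f\|_2,\chi_u\rangle|\ge\epsilon\big\}.
\]

Suppose $u_1,\dots,u_n\in A_f$ have pairwise inner products at most $1/2$ in absolute value. Sum the $\chi_{u_j}$ with the signs of their correlations with $f$. Cauchy--Schwarz and \eqref{eq:hermite} give $n^2\epsilon^2\le n+n^22^{-(k-1)}$, so $n\le2/\epsilon^2$. Fix a maximal such list for each final state of the algorithm. By maximality, success implies $|u_j\cdot w|>1/2$ for some $j$.

Each $u_j$ is a function of the final state. Apply Theorem \ref{thm:main} to each index $j$, with the order of $\chi$ as its parameter $k$ and with $S$ chosen as in the previous proof. The success probability is at most $(2/\epsilon^2)\cdot O(e^{-\Omega(d)}+d^{-(k-1)})\le1/d$.
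\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gd}]
An epoch is one pass. Between examples, the method stores its $W$ parameters, a gradient accumulator and a constant number of auxiliary vectors of the same length. Hence $M=W\cdot\mathrm{polylog}(d)$. The initialization and schedule are part of the algorithm's description or random string. Apply Theorem \ref{thm:relu} with $W=d$ for the first statement, and Theorem \ref{thm:improper} for the second.
\end{proof}

\section{Conclusions and Open Problems}

Unless the product of passes and memory is nearly quadratic in $d$, fitting one ReLU to Gaussian data takes $d^{\Omega(1/\epsilon)}$ examples, with no hardness assumption and no oracle model. Several questions are left open by our proof.

We count memory once per pass, so we say nothing about more than $d$ epochs of a linear-memory method. We also need every pass to use the same order. Does the bound survive reshuffling? For polynomially small $\epsilon$, our threshold $d^2/\epsilon$ falls short of the $d^2/\epsilon^2$ bits that suffice to store a training set. Finally, the backward scan needs a constant fraction of the examples to be pure noise. Does Theorem \ref{thm:main} hold for noiseless labels?

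\begin{thebibliography}{DPLB24}\small
\bibitem[AKM+21]{AKM21} E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
\bibitem[AS20]{AS20} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem[BS26]{BS26} D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
\bibitem[CDGS18]{CDGS18} S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. EUROCRYPT, 2018.
\bibitem[DF87]{DF87} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincar\'e Probab. Statist., 1987.
\bibitem[DGK+20]{DGK20} I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans and M. Soltanolkotabi. Approximation schemes for ReLU regression. COLT, 2020.
\bibitem[DH22]{DH22} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
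\bibitem[DKK+21]{DKK21} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.
\bibitem[DKPZ21]{DKPZ21} I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401.
\bibitem[DKR23]{DKR23} I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML, 2023.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem[DKZ20]{DKZ20} I. Diakonikolas, D. Kane and N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. NeurIPS, 2020.
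\bibitem[DPLB24]{DPLB24} A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
\bibitem[DS01]{DS01} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol.~1, 2001.
\bibitem[GGK20]{GGK20} S. Goel, A. Gollakota and A. Klivans. Statistical-query lower bounds via functional gradients. NeurIPS, 2020.
\bibitem[GKK19]{GKK19} S. Goel, S. Karmalkar and A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. NeurIPS, 2019. arXiv:1911.01462.
\bibitem[GKLR21]{GKLR21} S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.
\bibitem[GLM+16]{GLM16} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput., 2016.
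\bibitem[GRT18]{GRT18} S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
\bibitem[GRT19]{GRT19} S. Garg, R. Raz and A. Tal. Time-space lower bounds for two-pass learning. CCC, 2019.
\bibitem[LTWY23]{LTWY23} X. Lyu, A. Tal, H. Wu and J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS, 2023.
\bibitem[Mem27]{MST27} Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.
\bibitem[Par27]{PBC27} Parity learning beyond constant passes. Preprint, arXiv:2612.46031.
\bibitem[Raz16]{Raz16} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
\bibitem[SSV19]{SSV19} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
\bibitem[Tie23]{Tie23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.
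\bibitem[Unr07]{Unr07} D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.
\end{thebibliography}

\appendix
\section{Useful Properties}

\begin{fact}[see \cite{DF87}]\label{fact:sphere}
Let $w\sim\sigma$, with $d$ large and $n\le d/2$. The projection of $\sqrt d\,w$ to an $n$-dimensional subspace has density at most an absolute constant times the standard Gaussian density.
\end{fact}
\begin{proof}
The vector $\sqrt d\,w$ is a standard Gaussian conditioned to have squared norm $d$. The density ratio at $v$ is therefore $f_{d-n}(d-\|v\|^2)/f_d(d)$, where $f_j$ is the $\chi^2_j$ density. Stirling's formula gives $\max f_j=O(j^{-1/2})$ for $j\ge2$, and $f_d(d)=\Omega(d^{-1/2})$.
\end{proof}

\begin{fact}\label{fact:regular}
In the setting of Section \ref{sec:main}, for every $w$, with probability at least $1-e^{-r}$ every list of at most $3m$ of the $N$ examples from $\D_w$ is regular.
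\end{fact}
\begin{proof}
For $n\le d$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ \cite{DS01}. For $n\le3m$ and $t^2=10mr$, the normalized Gram matrix is then within $3(\sqrt n+t)/\sqrt d\le\kappa$ of the identity. Passing from $\D_0$ to $\D_w$ multiplies the failure probability by at most $(1+B)^{3m}$. There are at most $(N+1)^{3m}\le e^{3mr}$ lists, and a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $f:\R\to[-B,B]$ have order $k$, and let $0\le\delta\le1/4$. For every $h\in\R$,
\[
\big|\E_{G\sim N(0,1)}f(h+\sqrt{1-2\delta}\,G)\big|\le2B\min(1,4\delta+h^2)^{k/2}.
\]
\end{lemma}
\begin{proof}
Let $\rho=\sqrt{4\delta+h^2}$. The cases $\rho=0$ and $\rho\ge1$ are immediate. Otherwise, comparing means and variances shows that the expectation equals $\E(U_\rho f)(Y)$, where $Y\sim N(a,v)$ with $a=h/\rho\in[-1,1]$ and $v=1-2\delta/\rho^2\in[1/2,1]$. The density of $Y$ relative to $N(0,1)$ has squared $L^2$ norm
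\[
\frac{\exp(a^2/(2-v))}{\sqrt{v(2-v)}}\le\frac{e}{\sqrt{3/4}}\le4 .
\]
Cauchy--Schwarz and \eqref{eq:hermite} give the bound $2B\rho^k$.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Claim \ref{claim:moments}]
First let $q$ be even. Draw $w_1,\dots,w_q$ independently from $\mu$. Write their Gram matrix as $I+\Delta$, and put $\delta=\min(\|\Delta\|,1)$. Then
\[
\|\E_\mu g_w\|_q^q=\E_{w_1,\dots,w_q}\,\E_y\,\E_x\prod_{j=1}^qg(w_j\cdot x,y).
\]

We first bound the inner expectation. If $\delta\le1/4$, write $(w_j\cdot x)_j=\sqrt{1-2\delta}\,G'+Z$, where $G'$ is standard and $Z$ is independent with covariance $2\delta I+\Delta\preceq3\delta I$. Average over $G'$, and apply Lemma \ref{lem:smooth} and the AM--GM inequality:
\[
\Big|\E_x\prod_jg(w_j\cdot x,y)\Big|\le(2B)^q\,\E\big(4\delta+\|Z\|^2/q\big)^{kq/2}.
\]
The variable $\|Z\|^2$ is stochastically dominated by $3\delta\chi^2_q$, and $\|\chi^2_q\|_n\le q+2n$ for every integer $n\ge1$. Taking $n=kq/2$ and using $4+3(1+k)\le5k$, we obtain
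\begin{equation}\label{eq:tuple}
\Big|\E_x\prod_jg(w_j\cdot x,y)\Big|\le(2B)^q(5k\delta)^{kq/2}.
\end{equation}
If $\delta>1/4$, then \eqref{eq:tuple} holds because $|g|\le B$.

Next we bound the tail of $\delta$. Fix $0<t\le1$ and a unit vector $a\in\R^q$. Put
\[
s_j=\sum_{l\le j}a_lw_l,\qquad Y_j=\sum_{l\le j}a_l\,w_l\cdot s_{l-1}.
\]
Then $a^\top\Delta a=2Y_q$ and $\|s_j\|^2\le1+2Y_j$. Stop $Y_j$ the first time that $|Y_j|>t/4$, and let $Y$ be its final value. Before stopping, $\|s_j\|^2\le2$. Applying \eqref{eq:subg} conditionally at each step gives
\[
\E e^{\lambda Y}\le(C_1e^r)^q\exp(2C_1\lambda^2/d)\qquad\text{for all }\lambda\in\R .
\]
Hence $\Pr[|Y_q|>t/4]\le\Pr[|Y|>t/4]\le2(C_1e^r)^qe^{-dt^2/(128C_1)}$. The unit sphere of $\R^q$ has a $1/4$-net of size at most $9^q$, and $\|\Delta\|$ is at most twice the maximum of $|a^\top\Delta a|$ over the net. So for large $d$,
\[
\Pr[\delta>t]\le\exp\big(2qr-dt^2/(128C_1)\big).
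\]
Thus $\delta^2$ is stochastically dominated by $128C_1(2qr+E)/d$, where $E$ is a standard exponential variable. Since $\|E\|_{kq/4}\le kq/4\le qr$, we get $\|\delta^2\|_{kq/4}=O(qr/d)$.

Combining this with \eqref{eq:tuple} gives $\|\E_\mu g_w\|_q\le(C'k^2rq/d)^{k/4}$, where $C'$ depends only on $B$. For real $q\ge2$, round up to an even integer and double $C'$. The claim follows because $k^2r=6k^3\log d$ and $C_*$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:link}]
Let $k=2n$ and $\lambda=\sqrt{20n}$. Let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange polynomials for the nodes $0,\dots,n-1$. Set
\[
c_j=\ell_j(\lambda^2)\,e^{-(\lambda^2-j)/2},\qquad\zeta(t)=-\frac12\Big(\cos(\lambda t)-\sum_{j=0}^{n-1}c_j\cos(\sqrt j\,t)\Big),\qquad\tilde\zeta=\zeta'/\lambda .
\]
We have $\E[\cos(at)H_{2l}(t)]=(-a^2)^le^{-a^2/2}$, and $\sum_j\ell_j(\lambda^2)j^l=\lambda^{2l}$ for $l<n$. So $\zeta$ is orthogonal to $H_{2l}$ for $l<n$. It is even, and therefore has order $k$. Since $\E[\zeta'H_j]=\E[\zeta H_{j+1}]$, the function $\tilde\zeta$ has order $k-1$.

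Next, $|\ell_j(\lambda^2)|\le(20n)^{n-1}/(j!\,(n-1-j)!)$. Summing over $j$,
\[
\sum_j|c_j|\le\frac{(40n)^{n-1}}{(n-1)!}\,e^{-19n/2}\le(40e)^ne^{-19n/2}\le e^{-4n}.
\]
In particular $|\zeta|\le1$ and $|\tilde\zeta|\le1$. Repeated integration by parts on $[0,\infty)$ gives
\[
\E[\cos(\lambda t)\,t_+]=-\frac1{\sqrt{2\pi}\,\lambda^2}+O(\lambda^{-3}),\qquad\E[\sin(\lambda t)\,\sgn(t)]=\frac2{\sqrt{2\pi}\,\lambda}+O(\lambda^{-2}).
\]
With $\lambda^2=10k$, the two correlations are $(1+o(1))/(20\sqrt{2\pi}\,k)$ and $(1+o(1))/\sqrt{20\pi k}$. For large $k$ these exceed $1/(100k)$ and $1/(10\sqrt k)$.
\end{proof}

\end{document}
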